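# COUNTING THE COMPROMISES BETWEEN MINSUM AND MINMAX IN *p*-FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

The Goal Programming model of Carrizosa and Romero-Morales leads from the $p$-median to the $p$-center as a target distance $z$ grows. We ask how many solutions are needed in order to have an optimal one for every $z$. Consider $n$ customers with arbitrary positive demands and $n$ candidate sites, where $p\ge 8$ and $n$ is at least a constant times $p^3$. We prove that the worst-case answer is $n^{\Theta(\log p)}$ on the line and on trees, $n^{\Theta(\sqrt p)}$ in the Euclidean plane, and $n^{\Theta(p)}$ in Euclidean spaces of dimension three or more. For the classical convex combination of median and center, $n^2$ solutions always suffice. We obtain the same three orders of growth for the weighted sums of two $p$-median objectives. No complexity assumption is used.

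*Subject classifications:* Decision analysis: multiple criteria. Facilities: discrete location. Programming: parametric.

## 1. INTRODUCTION

Let $A$ be a set of customers and $M$ a set of candidate sites in a metric space, each with at most $n$ elements. Customer $a$ has demand $\omega_a>0$. A *solution* is a set $X\subseteq M$ of $p$ sites, and $d(a,X)$ is the distance from $a$ to the nearest of them.

The traditional compromise between the $p$-median and the $p$-center is the cent-dian (Halpern 1976),

$$\min_X\ (1-\lambda)\sum_{a\in A}\omega_a d(a,X)+\lambda\max_{a\in A}d(a,X),\qquad 0\le\lambda\le1. \qquad Q(\lambda)$$

Carrizosa and Romero-Morales (2001) proposed instead

$$\min_X\ \sum_{a\in A}\omega_a\max(d(a,X),z),\qquad z\in\mathbb R, \qquad P(z)$$

whose parameter is a target distance. Writing $u^+=\max(u,0)$, this amounts to minimizing the *deviation* $\sum_a\omega_a(d(a,X)-z)^+$. They showed that the minsum and minmax problems both belong to this family. They also traced the two models on a four-point example and found different sets of solutions.

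A decision maker who has not fixed the parameter needs the whole set. We define the *length of the trajectory* of a parametric problem as the least size of a family of solutions that contains an optimal one for every value of the parameter. We study this length for $P(z)$, and also for the weighted sums of two minsum criteria with positive demands $\omega$ and $\omega'$,

$$\min_X\ \sum_{a\in A}\bigl((1-\theta)\omega_a+\theta\omega'_a\bigr)d(a,X),\qquad 0\le\theta\le1. \qquad R(\theta)$$

The trajectory of $Q(\lambda)$ has length at most $n^2$ in every metric space (Proposition 2.1). The other two can be far longer, by an amount that depends on the dimension.

**THEOREM 1.1.** *There are absolute constants $c,C>0$ such that the following holds for $p\ge8$ and $n\ge Cp^2$. Let $T$ be the largest length of the trajectory of $P(z)$ over the instances with $p$ facilities, at most $n$ customers, at most $n$ sites and arbitrary positive demands.*

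1. *On the real line,*
$$(cn/p^2)^{\log_2p-2}\le T\le(2n)^{\log_2p+3}.$$
*On tree networks the same lower bound holds, and $T\le n^{C\log p}$.*
2. *In the Euclidean plane,*
$$(cn/p)^{\lfloor\sqrt p\rfloor/2}\le T\le n^{C\sqrt p}.$$
3. *In a Euclidean space of dimension at least three,*
$$(cn/p^2)^{\lfloor p/2\rfloor/2}\le T\le n^p.$$

*The lower bounds hold even when $M=A$. All these bounds also hold for $R(\theta)$, with $M$ allowed to differ from $A$.*

When $n$ is at least a suitable constant times $p^3$, the three cases give $n^{\Theta(\log p)}$, $n^{\Theta(\sqrt p)}$ and $n^{\Theta(p)}$. In particular, the trajectory can have length $n^{\Omega(\log n)}$ on the line, where each single problem $P(z)$ is solvable in polynomial time.

Problem $P(z)$ has recently been studied for a fixed $z$ under the name of hybrid clustering (Fomin et al. 2024, Gadekar and Inamdar 2025). Müller et al. (2022) analyze the dependence on a distance cutoff for one facility, and Kalcsics et al. (2014) study multicriteria $p$-medians on networks. We know of no earlier superpolynomial lower bound for the trajectories above on the line or in the plane.

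The closest results concern parametric shortest paths, which have $n^{\Theta(\log n)}$ breakpoints in the worst case (Gusfield 1980, Carstensen 1983, Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019). Those constructions choose the cost of each arc freely, whereas all our costs must come from distances to the nearest facility. We take from them Gusfield's way of counting pieces and Carstensen's idea of reading the parameter one digit at a time.

For a single planar instance, separator algorithms with exponent $O(\sqrt p)$ are known (Hwang et al. 1993, Marx and Pilipczuk 2015). Cohen-Addad et al. (2018) proved running-time lower bounds under the Exponential Time Hypothesis. Their exponents are of order $\sqrt p$ in the plane and $p$ in dimension three for clustering with penalties, and of order $p$ in dimension four without penalties. Our planar upper bound uses the separator approach, and our planar lower bound uses the layout of grid tiling (Marx 2007).

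We prove the upper bounds in §2. In §3 we show how to turn parametric integer quadratic programs into location problems. This tool is applied in §4 to obtain the three lower bounds, and §5 discusses their scope.

## 2. UPPER BOUNDS

The at most $n^2$ distances between customers and sites cut the $z$-axis into at most $n^2+1$ closed intervals, which we call *basic*. On each of them, the cost of every solution in $P(z)$ is affine in $z$. For $R(\theta)$, the only basic interval is $[0,1]$.

**PROPOSITION 2.1.** *In any metric space:*

1. *The trajectory of $Q(\lambda)$ has length at most $n^2$.*
2. *If the demands are integers with sum $\Omega$, the trajectory of $P(z)$ has length at most $(n^2+1)(\Omega+1)$.*

**PROOF.** For part 1, keep a solution of least total distance for each possible value of the maximum distance. For part 2, on a basic interval every cost has a slope in $\{0,\dots,\Omega\}$. Keep the best solution for each interval and each slope. □

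For arbitrary demands we use a recursion. A *split* for an integer $q\ge1$ is a tuple $(\Gamma,H,q_1,q_2)$, where $\emptyset\ne\Gamma\subseteq M$, $H\subseteq A$, and $q_1,q_2\ge0$ are integers with $|\Gamma|+q_1+q_2\le q$. It *fits* a set $Y$ of $q$ sites if there are $Y_1,Y_2\subseteq M$ with $|Y_i|\le q_i$ such that

$$d(a,\Gamma\cup Y_1)\le d(a,Y)\ \ (a\in H),\qquad d(a,\Gamma\cup Y_2)\le d(a,Y)\ \ (a\notin H).$$

A family of splits is *complete* if every set of $q$ sites is fitted by one of its members.

Fix a basic interval of $P(z)$ or $R(\theta)$. For $J\subseteq A$ and $G\subseteq M$, let $F(J,G,q)$ be the least cost of the customers in $J$ when $G$ and at most $q$ further sites are open. We require $G\neq\emptyset$ if $q=0$. This is a concave piecewise affine function of the parameter, and each piece is attained by a single choice of sites. Let $\pi(q)$ be the largest number of pieces of $F(J,G,q')$ over all $J$, $G$ and $q'\le q$. Thus $\pi(0)=1$, and $\pi(p)$ solutions suffice on the interval.

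**LEMMA 2.2.** *If $\mathcal S$ is a complete family of splits for $q\le p$, and $q_1,q_2\le\bar q$ in all its members, then every $F(J,G,q)$ has at most $2|\mathcal S|\pi(\bar q)$ pieces.*

**PROOF.** We have

$$F(J,G,q)=\min_{(\Gamma,H,q_1,q_2)\in\mathcal S}\bigl\{F(J\cap H,G\cup\Gamma,q_1)+F(J\setminus H,G\cup\Gamma,q_2)\bigr\}. \tag{1}$$

Indeed, each term on the right opens at most $q$ sites besides $G$, and making all of them available to all customers cannot increase the cost. For the other inequality, take an optimal set for the left side, enlarge it to exactly $q$ sites, and use a split that fits it.

The number of pieces of a sum or a minimum of concave piecewise affine functions is at most the total number of their pieces. The bound follows from (1). □

**PROPOSITION 2.3.** *The upper bounds of Theorem 1.1 hold for $P(z)$ and $R(\theta)$.*

**PROOF.** The bound $n^p$ counts all solutions. In the other cases we bound $\pi(p)$ and multiply by $n^2+1$.

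*The line.* For each site $x$, take $\Gamma=\{x\}$, let $H$ be the customers to the left of $x$, and put $q_1=\lfloor(q-1)/2\rfloor$ and $q_2=\lfloor q/2\rfloor$. The split at the lower median of $Y$ fits $Y$. Hence $\pi(q)\le2n\,\pi(\lfloor q/2\rfloor)$, and $\pi(p)\le(2n)^{\log_2p+1}$.

*Trees.* Restrict the tree to the part spanned by $A\cup M$. After suppressing unneeded vertices and adding edges of length zero, it has $O(n)$ edges and maximum degree three, the customers are vertices, and the sites are distinct leaves. For $q=1$ we use the splits $(\{x\},\emptyset,0,0)$.

For $q\ge2$, some edge $uv$ has at most $2q/3$ sites of $Y$ on each side. Otherwise, orient each edge towards the side with more than $2q/3$ of them, and consider a sink. It cannot be a leaf, and it cannot have at most three branches with fewer than $q/3$ sites each.

Let $H$ be the customers on one side of $uv$, and let $\Gamma$ consist of a site of $Y$ nearest to $u$. A customer served across the edge passes through $u$, so it is served at least as well by $\Gamma$. We may therefore take for $Y_1,Y_2$ the parts of $Y\setminus\Gamma$ on the two sides. This gives a complete family of $n^{O(1)}$ splits with $q_i\le2q/3$, and so $\pi(p)\le n^{O(\log p)}$.

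*The plane.* We use the following theorem of Lipton and Tarjan (1979). The vertices of a planar graph with $\nu$ vertices and nonnegative vertex weights can be partitioned into $V_0,V_1,V_2$ so that $|V_0|\le\sqrt{8\nu}$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ has at most two thirds of the total weight.

Fix a triangle $\Delta$ containing $A\cup M$ in its interior. Given $Y$, clip its Voronoi diagram to $\Delta$, and join each site to all the vertices on the boundary of its cell. This triangulates $\Delta$ with $O(q)$ vertices. Each triangle has a vertex in $Y$ that is nearest, within $Y$, to all points of the triangle. Moreover, all vertices come from a set of $O(n^3)$ points that does not depend on $Y$. It consists of the sites, the corners of $\Delta$, the circumcenters of triples of sites, and the intersections of bisectors with the sides of $\Delta$.

Apply the theorem with weight one on $Y$ and zero elsewhere. If necessary, move one site of $Y$ into $V_0$, so that $\Gamma=Y\cap V_0$ is nonempty. Put $Y_i=Y\cap V_i$. Let $U$ be the union of the closed triangles having a vertex in $V_1$, and let $H=A\cap U$. A customer in $H$ lies in a triangle with no vertex in $V_2$, and any other customer lies in a triangle with no vertex in $V_1$. Hence $(\Gamma,H,|Y_1|,|Y_2|)$ fits $Y$.

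An edge that separates a triangle of $U$ from a triangle outside $U$ has both ends in $V_0$. By planarity there are $O(\sqrt q)$ edges with both ends in $V_0$, and they cut $\Delta$ into $O(\sqrt q)$ regions. The set $U$ is the closure of a union of these regions. Thus there are only $n^{O(\sqrt q)}$ possible splits, all with $q_i\le2q/3$. Iterating Lemma 2.2, the exponents form a geometric series, and $\pi(p)\le n^{O(\sqrt p)}$. □

## 3. QUADRATIC PROGRAMS AS LOCATION PROBLEMS

In our instances each facility is confined to a tiny cluster of sites, and its position in the cluster acts as a variable. Customers at distance about $z$ from a cluster contribute convex terms. Customers about equally far from two clusters contribute concave terms, and these couple the variables.

Fix distinct *centers* $o_1,\dots,o_p\in\mathbb R^m$ and finite nonempty sets of *displacements* $\Xi_1,\dots,\Xi_p\subset\mathbb R^m$. Write $\xi=(\xi_1,\dots,\xi_p)\in\Xi=\prod_l\Xi_l$.

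- A *form* is a function $t(\xi)=\langle e,\xi_l\rangle$, where $e$ is a unit vector. We call $t^2$ a *square*.
- A *contact* is a point $w$ with exactly two nearest centers, say $o_l$ and $o_{l'}$. Let $e$ and $e'$ be the unit vectors pointing from $w$ to them. The *product* of the contact is $tt'$, where $t=\langle e,\xi_l\rangle$ and $t'=\langle e',\xi_{l'}\rangle$.

**LEMMA 3.1.** *Let $\Theta\subset[0,1]$ be finite, and let $\Psi(\xi)$ and $\Phi(\xi,\theta)$ satisfy the following conditions.*

*(a) $\Psi$ is a combination of squares and products with positive coefficients, and $\Psi\ge0$ on $\Xi$.*

*(b) $\Phi$ is a nonnegative combination of squares and products, plus real multiples of $t^2$ and $\theta t$ for forms $t$ whose squares occur in $\Psi$.*

*(c) For each $\theta\in\Theta$, the function $\Phi(\cdot,\theta)$ has a unique minimizer $\xi(\theta)$ on $\{\xi\in\Xi:\Psi(\xi)=0\}$, and these minimizers are distinct.*

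*Suppose that $r$ squares and products are used. Suppose also that each of their forms, and the difference $t-t'$ for each product, takes at most $s$ values on $\Xi$.*

*Then there is an instance of $P(z)$ in $\mathbb R^m$ with $p$ facilities, $M=A$ and $O(rs+\sum_l|\Xi_l|)$ points whose trajectory has length at least $|\Theta|$. If $m=2$, or if each $\Xi_l$ lies on a line through the origin, the same holds for $R(\theta)$, without the requirement $M=A$.*

**PROOF.** For all large $K$ and all $\theta\in\Theta$, the unique minimizer of $K\Psi+\Phi$ on $\Xi$ is $\xi(\theta)$. We reproduce this function by customers.

*Step 1: piecewise linear terms.* Write $\equiv$ for equality on $\Xi\times[0,1]$ up to the sum of a linear function of $\xi$ and a function of $\theta$. Choose $\gamma>0$ so that any two distinct values of any one of the forms used differ by at least $2\gamma$. We call *atoms* the functions

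$$(t-b-\gamma\theta)^+\qquad\text{and}\qquad\min(t,t'+b),$$

where $b\in\mathbb R$. In the first kind $t$ is any form. In the second, $t$ and $t'$ are the forms of a contact.

Let one of the forms used, $t$, have values $b_1<b_2<\cdots$. Put $g_i=b_{i+1}-b_i$ and $\bar b_i=(b_i+b_{i+1})/2$. When $t=b_j$, the quantity $t-\bar b_i-\gamma\theta$ is nonnegative for $i<j$ and nonpositive for $i\ge j$. Therefore

$$\sum_i g_i(t-\bar b_i-\gamma\theta)^+=\tfrac12(t-b_1)^2-\gamma\theta(t-b_1)\equiv\tfrac12t^2-\gamma\theta t. \tag{2}$$

Apply (2) to both $t$ and $-t$. It follows that, up to $\equiv$, the function $\mu t^2+\nu\theta t$ is a nonnegative combination of $O(s)$ atoms whenever $|\nu|\le2\gamma\mu$.

For a contact, define $g_i$ and $\bar b_i$ from the values of $t-t'$. Since $\min(t,t'+b)=t-(t-t'-b)^+$, the same calculation gives

$$\sum_i g_i\min(t,t'+\bar b_i)\equiv-\tfrac12(t-t')^2. \tag{3}$$

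Adding $\frac12t^2+\frac12t'^2$ yields the product $tt'$. Finally, a linear function of $\xi$ is a nonnegative combination of $p$ forms. Up to a function of $\theta$, each form is an atom of the first kind with $b$ sufficiently negative.

Now fix $K$ so large that, in addition, the coefficients $\mu$ of $t^2$ and $\nu$ of $\theta t$ in $K\Psi+\Phi$ satisfy $|\nu|\le2\gamma\mu$ for every form. This is possible by (a) and (b). Then $K\Psi+\Phi$ equals, up to a function of $\theta$, a nonnegative combination $\Lambda$ of $O(rs+p)$ atoms.

*Step 2: the instance of $P(z)$.* Choose $z_0>0$ so that the centers are at least $10z_0$ apart, and fix a unit vector $e_1$. We shall choose a large $W$ and then a small $\eta>0$. The target associated with $\theta$ is $z=z_0+\eta\gamma\theta$. The following points are both customers and sites:

- for each $l$, the *cluster* $o_l+\eta\Xi_l$, with unit demands;
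- for each $l$, two *guards* $o_l\pm\frac34z_0e_1$, each with demand $W$;
- for each atom $(\langle e,\xi_l\rangle-b-\gamma\theta)^+$, the point $o_l-(z_0-\eta b)e$;
- for each atom $\min(t,t'+b)$ of a contact $w$, a point $w+\eta v$ with $\langle e-e',v\rangle=b$. Such a $v$ exists because $e\ne e'$.

The demand of the point of an atom is its coefficient in $\Lambda$. Atoms with coefficient zero are omitted, and the demands of coincident points are added.

Consider first the solutions $X(\xi)=\{o_l+\eta\xi_l:1\le l\le p\}$. For small $\eta$, the clusters and the guards have no deviation. The customer of an atom of the first kind is served from its own cluster, at distance

$$\|(z_0-\eta b)e+\eta\xi_l\|=z_0+\eta(t-b)+O(\eta^2).$$

Its deviation per unit of demand is $\eta(t-b-\gamma\theta)^++O(\eta^2)$.

For an atom of the second kind, put $\rho=\|o_l-w\|\ge5z_0$. Its customer is served from one of the two clusters of the contact, at distance

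$$\rho+\eta\min\bigl(\langle e,\xi_l-v\rangle,\langle e',\xi_{l'}-v\rangle\bigr)+O(\eta^2)=\rho-\eta\langle e,v\rangle+\eta\min(t,t'+b)+O(\eta^2), \tag{4}$$

which exceeds $z$. Hence the deviation of $X(\xi)$ is

$$f(\theta,\eta)+\eta\,(K\Psi+\Phi)(\xi,\theta)+O(\eta^2), \tag{5}$$

where $f$ does not depend on $\xi$. For small $\eta$, the unique best of these solutions is $X(\xi(\theta))$, for every $\theta\in\Theta$.

We now exclude all other solutions. For small $\eta$, (5) is bounded independently of $W$ and $\eta$. Choose $W$ so that $Wz_0/100$ exceeds this bound. In an optimal solution, every guard is then within $1.02z_0$ of a facility. No facility is that close to guards of two different centers. As there are only $p$ facilities, both guards of $o_l$ are within $1.02z_0$ of one facility $x$. The parallelogram law gives

$$\|x-o_l\|^2\le(1.02^2-0.75^2)z_0^2<(0.7z_0)^2.$$

The only sites this close to $o_l$ are those of its cluster. Thus $X(\xi(\theta))$ is the unique optimal solution of $P(z)$.

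*Step 3: the instance of $R(\theta)$.* Now the sites are the cluster points only. We keep the guards. By (3), the function $K\Psi+\Phi$ is, up to a function of $\theta$, a sum of terms of the three types below. For each we place customers whose cost at $X(\xi)$ is $\eta$ times the term, up to $O(\eta^2)$ and a quantity independent of $\xi$.

- *Positive multiples of atoms of the second kind.* We use the same customers as before, by (4).
- *Positive multiples of squares $t^2$, where $t=\langle e,\xi_l\rangle$.* If $m=2$, let $e^\perp$ be a unit vector orthogonal to $e$. The distances from $o_l\pm z_0e^\perp$ to $o_l+\eta\xi_l$ sum to $2z_0+\eta^2t^2/z_0+O(\eta^3)$. Two customers at these points, each with demand $z_0/\eta$, therefore give $t^2$. If instead $\Xi_l$ lies on a line through the origin, we may take $e$ along that line, after rescaling the coefficient. Customers at $o_l+\eta\bar b_ie$ with demands $g_i$ then give $\sum_ig_i|t-\bar b_i|\equiv t^2$. The linear remainder is corrected by the next type.
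- *Terms $\kappa t$, where $\kappa$ is a nonnegative constant or a nonnegative multiple of $\theta$.* We place demand $1+\kappa$ at $o_l-z_0e$ and demand $1$ at $o_l+z_0e$.

All demands are positive and affine in $\theta$ on $[0,1]$. The two guards of a center cost $\frac32Wz_0+O(W\eta^2)$ together. So, for fixed $W$, the cost of $X(\xi)$ again has the form (5).

Let $C_0$ be the cost of placing the facilities at the centers themselves. Every site is within $O(\eta)$ of a center, and the total demand apart from the guards is $O(1/\eta)$. Hence every $X(\xi)$ costs at most $C_0+O(1+W\eta)$. A solution that misses a cluster costs at least $C_0+Wz_0-O(1+W\eta)$. The implied constants do not depend on $W$ or $\eta$. Taking $W$ large and then $\eta$ small makes $X(\xi(\theta))$ the unique optimum. □

## 4. APPLICATIONS

We apply Lemma 3.1 three times. Each construction depends on an integer $N\ge2$. When it uses fewer than $p$ centers, we add remote ones with $\Xi_l=\{0\}$.

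### 4.1. Location on the Line

On the line, only consecutive centers have a contact. We therefore need a quadratic function that couples only consecutive variables.

**LEMMA 4.1.** *Let $k\ge1$, $h=2^k-1$ and $L=h(N-1)$. There is a function*

$$\Phi(x,\theta)=\sum_{l=1}^h(\mu_lx_l^2+\nu_l\theta x_l)+\sum_{l=1}^{h-1}\beta_lx_lx_{l+1} \tag{6}$$

*that has distinct unique minimizers on $\{0,\dots,L\}^h$ for $N^k$ values of $\theta\in[0,1]$.*

**PROOF.** Put $B=4N$, and consider the $N^k$ values

$$\theta=\sum_{j=1}^k\delta_jB^{-j},\qquad\delta_j\in\{0,\dots,N-1\}.$$

Set $x_0=0$, and call $y_l=x_l-x_{l-1}$ the $l$th *step*. The index $l$ has *level* $j$ if it is an odd multiple of $2^{j-1}$. A step of level $j$ is *correct* if it equals $\delta_j$. For instance, when $k=3$ the correct steps are

$$\delta_1,\ \delta_2,\ \delta_1,\ \delta_3,\ \delta_1,\ \delta_2,\ \delta_1.$$

The vector $x^*$ whose steps are all correct belongs to $\{0,\dots,L\}^h$ and determines $\theta$. We make it the unique minimizer.

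Let $l$ have level $j$. For $i<j$, the indices $l_i^\pm=l\pm2^{i-1}$ lie in $\{1,\dots,h\}$ and have level $i$. Every index strictly between them, except $l$, has level less than $i$. Define

$$E_l=B^{-j}y_l^2-2\theta y_l+2\sum_{i<j}B^{-i}\bigl(x_{l_i^+-1}\,y_{l_i^+}-x_{l_i^-}\,y_{l_i^-}\bigr).$$

Each product here involves only two consecutive variables, so $E_l$ has the form (6).

Suppose that all steps of level less than $j$ are correct. Then $y_{l_i^\pm}=\delta_i$, and $x_{l_i^+-1}-x_{l_i^-}$ equals $y_l$ plus a quantity that depends only on $\theta$. Up to a function of $\theta$, the value of $E_l$ is therefore

$$B^{-j}y_l^2-2y_l\Bigl(\theta-\sum_{i<j}\delta_iB^{-i}\Bigr).$$

Completing the square gives, again up to a function of $\theta$,

$$B^{-j}(y_l-\delta_j-\epsilon_j)^2,\qquad\text{where }\ 0\le\epsilon_j=\sum_{i>j}\delta_iB^{j-i}\le\frac{N-1}{B-1}<\frac14. \tag{7}$$

The only integer minimizer of (7) is $y_l=\delta_j$.

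Let $S_j$ be the sum of the $E_l$ of level $j$. Given $x\ne x^*$, let $j$ be the least level at which $x$ has an incorrect step. By (7), $S_i(x)=S_i(x^*)$ for $i<j$, and $S_j(x)>S_j(x^*)$. There are finitely many pairs $(x,\theta)$. Hence $\Phi=\sum_j\varepsilon^jS_j$ has the required property for small $\varepsilon>0$. □

**PROPOSITION 4.2.** *For $P(z)$ and for $R(\theta)$, there is an instance on the line with $O(p^2N)$ points whose trajectory has length at least $N^{\lfloor\log_2p\rfloor-1}$.*

**PROOF.** Apply Lemma 4.1 with $k=\lfloor\log_2p\rfloor-1$, so that $2h\le p$. Take the centers $o_i=i$ for $1\le i\le 2h$. The midpoint of $o_i$ and $o_{i+1}$ is a contact with product $-\xi_i\xi_{i+1}$.

Choose signs $\sigma_1,\dots,\sigma_h\in\{-1,1\}$, one after another, so that $\beta_l\sigma_l\sigma_{l+1}\le0$. Put

$$\Xi_{2l-1}=\Xi_{2l}=\sigma_l\{0,\dots,L\},\qquad\Psi=\sum_{l=1}^h(\xi_{2l-1}-\xi_{2l})^2,$$

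$$\Phi=\sum_{l=1}^h(\mu_l\xi_{2l}^2+\nu_l\sigma_l\theta\xi_{2l})+\sum_{l=1}^{h-1}\beta_l\sigma_l\sigma_{l+1}\xi_{2l}\xi_{2l+1}.$$

Conditions (a) and (b) of Lemma 3.1 hold. The zeros of $\Psi$ are the vectors with $\xi_{2l-1}=\xi_{2l}=\sigma_lx_l$, and on them $\Phi$ agrees with (6). This gives (c). Finally, $r=O(p)$, and both $s$ and the sizes $|\Xi_l|$ are at most $2L+1=O(pN)$. □

### 4.2. Location in the Plane

In higher dimensions we can reproduce the function

$$\Bigl(\sum_{i=0}^{k-1}N^ix_i\Bigr)^2-2N^k\theta\sum_{i=0}^{k-1}N^ix_i,\qquad x\in\{0,\dots,N-1\}^k. \tag{8}$$

For $\theta=y/N^k$ with $y\in\{0,\dots,N^k-1\}$, its unique minimizer consists of the digits of $y$ in base $N$. It thus has $N^k$ distinct unique minimizers.

**PROPOSITION 4.3.** *For $P(z)$ and for $R(\theta)$, there is an instance in the Euclidean plane with $O(pN^2)$ points whose trajectory has length at least $N^{\lfloor\sqrt p\rfloor}$.*

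**PROOF.** Let $k=\lfloor\sqrt p\rfloor\ge2$. For $0\le i,j<k$, place a center at $(j,i)$, with displacement $(u_{ij},v_{ij})\in\{0,\dots,N-1\}^2$. The midpoints of horizontally and vertically adjacent centers are contacts. Their products are $-u_{ij}u_{i,j+1}$ and $-v_{ij}v_{i+1,j}$. Hence

$$\Psi=\sum_{i}\sum_{j<k-1}(u_{ij}-u_{i,j+1})^2+\sum_{j}\sum_{i<k-1}(v_{ij}-v_{i+1,j})^2+\sum_i(u_{ii}-v_{ii})^2$$

satisfies (a), and it contains every $u_{ij}^2$ and $v_{ij}^2$. Each term of its last sum is twice the square of a single form. The zeros of $\Psi$ are given by $u_{ij}=x_i$ and $v_{ij}=x_j$, with $x\in\{0,\dots,N-1\}^k$.

The function

$$\Phi=\frac12\sum_{i,j}N^{i+j}\bigl((u_{ij}+v_{ij})^2-u_{ij}^2-v_{ij}^2\bigr)-2N^k\theta\sum_iN^iu_{ii}$$

satisfies (b) and agrees with (8) on these zeros, which gives (c). Here $r=O(p)$, $s=O(N)$ and $|\Xi_l|\le N^2$. □

### 4.3. Location in Space

Points on two skew lines are a standard example of a Voronoi diagram with quadratically many adjacencies. They let us couple all pairs of variables directly.

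**PROPOSITION 4.4.** *For $P(z)$ and for $R(\theta)$, there is an instance in $\mathbb R^3$ with $O(p^2N^2)$ points whose trajectory has length at least $N^{\lfloor p/2\rfloor}$.*

**PROOF.** Let $k=\lfloor p/2\rfloor$ and $\tau_i=i/k$ for $0\le i<k$. Take the centers $o_i=(\tau_i,0,1)$ and $o'_j=(0,\tau_j,-1)$. For $i\le j$, put

$$b=(\tau_j^2-\tau_i^2)/4\in[0,1/4),\qquad w=(\tau_i,\tau_j,b).$$

Then

$$\|o_l-w\|^2=(\tau_l-\tau_i)^2+\tau_j^2+(1-b)^2,\qquad\|o'_l-w\|^2=(\tau_l-\tau_j)^2+\tau_i^2+(1+b)^2.$$

The first expression is least only at $l=i$, and the second only at $l=j$. The two minima are equal, so $w$ is a contact of $o_i$ and $o'_j$.

Let the displacements at $o_i$ and $o'_j$ be

$$\xi_i=u_i\Bigl(0,\,1,\,\tau_i+\frac1{2k}\Bigr),\qquad\xi'_j=v_j(0,0,1),\qquad u_i,v_j\in\{0,\dots,N-1\}.$$

We have

$$\langle o_i-w,\xi_i\rangle=\Bigl((1-b)\bigl(\tau_i+\tfrac1{2k}\bigr)-\tau_j\Bigr)u_i,\qquad\langle o'_j-w,\xi'_j\rangle=-(1+b)v_j.$$

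The coefficient of $u_i$ is positive if $j=i$ and negative if $j>i$. The product of the contact is therefore a positive multiple of $-u_iv_i$ in the first case, and of $u_iv_j$ in the second. It follows that

$$\Psi=\sum_i(u_i-v_i)^2,\qquad\Phi=\sum_iN^{2i}u_i^2+2\sum_{i<j}N^{i+j}u_iv_j-2N^k\theta\sum_iN^iu_i$$

satisfy (a) and (b). On the zeros of $\Psi$, the function $\Phi$ agrees with (8), which gives (c). Each set of displacements lies on a line through the origin, $r=O(p^2)$, and $s\le N^2$. □

**PROOF OF THEOREM 1.1.** The upper bounds are Proposition 2.3. For the lower bounds, take in each of Propositions 4.2–4.4 the largest $N$ for which the bound on the number of points is at most $n$. If $C$ is large enough, then $N\ge2$. For a small absolute constant $c$, this $N$ is at least $cn/p^2$, $(cn/p)^{1/2}$ and $(cn/p^2)^{1/2}$, respectively. The instances of $P(z)$ have $M=A$ by Lemma 3.1. Finally, a segment is a tree network, and $\mathbb R^3$ embeds in every Euclidean space of higher dimension. □

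## 5. CONCLUSIONS

The two ways of combining minsum and minmax differ greatly in the number of solutions they can produce. The cent-dian never needs more than $n^2$. In the range of Theorem 1.1, the Goal Programming model can need a power of $n$ whose exponent is of order $\log p$, $\sqrt p$ or $p$, according to the dimension. The solutions in our examples are unique optima, so each is efficient for the vector of customer distances. Any method that lists the trajectory must output all of them.

The lower bounds use demands of very different magnitudes. For $P(z)$, Proposition 2.1 shows that small integer demands cannot produce such examples. On the line, for fixed $p$, the exponent of $n$ is determined up to an additive constant. In the other cases it is determined only up to a constant factor. We have not treated the model in which facilities may be placed anywhere in the space.
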